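\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\err}{\mathrm{err}}
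\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Improper Learning of Halfspaces with a Margin:\\
Tight Tradeoffs and a Ratio Below the Kernel Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{improper} agnostic learning of halfspaces with margin $\gamma$ under an arbitrary distribution on the unit ball of $\R^d$. The goal is misclassification error $\alpha\cdot\opt_\gamma+\eps$. We prove two results.

First, we give a $\poly(d/(\eps\gamma))$ time learner with approximation ratio $\alpha=(1/\gamma)\cdot 2^{-\Omega((\log\log(1/\gamma))^2)}$. Earlier efficient learners saved at most a logarithmic factor over $1/\gamma$, and kernel methods with a kernel fixed in advance provably cannot save more than a polylogarithmic factor. More generally, for every $\delta>0$ there is a $c>0$ such that every ratio $\alpha\ge(1/\gamma)^{1-c}$ is achievable in time $\poly(d/(\eps\gamma))\cdot2^{O((1/(\alpha\gamma))^{\delta})}$. The previous exponent was $\tilde O(1/(\alpha\gamma))$.

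Second, for $\alpha=1$ and inverse polynomial $\eps$, we determine the tradeoff between data and computation. For every $k\le1/\gamma$ we learn from $2^{\tilde O(k)}$ samples in time $\poly(d)\cdot2^{\tilde O(1/(k\gamma^2))}$. We show that this entire curve is optimal for statistical query algorithms, up to logarithmic factors in the exponents.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Problem Definition}

When a halfspace separates the data with margin $\gamma$, the Perceptron algorithm learns it in time polynomial in $1/\gamma$. The situation changes once a fraction of the examples may be arbitrary. A correctly classified example may lie at distance only $\gamma$ from the hyperplane, while a misclassified one may lie at distance $1$. A fraction $\gamma$ of bad examples can therefore cancel the signal in all the good ones. How much more noise can be tolerated, and at what cost, is a basic question about large margin classification.

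We work in the agnostic PAC model. The learner receives i.i.d.\ samples from an unknown distribution $\D$ on $\B_d\times\{\pm1\}$, where $\B_d$ is the Euclidean unit ball. For a hypothesis $h:\B_d\to\{\pm1\}$ and a vector $\bw\in\B_d$, let
\[
\err^{\D}_{0-1}(h)=\pr_{(\bx,y)\sim\D}[h(\bx)\ne y],\qquad
\err^{\D}_{\gamma}(\bw)=\pr_{(\bx,y)\sim\D}[y\ip{\bw}{\bx}\le\gamma],
\]
and let $\opt^{\D}_\gamma=\inf_{\bw\in\B_d}\err^{\D}_\gamma(\bw)$. An \emph{$\alpha$-agnostic learner} outputs, with probability at least $9/10$, a hypothesis $h$ with $\err^{\D}_{0-1}(h)\le\alpha\cdot\opt^{\D}_\gamma+\eps$. It is \emph{proper} if $h$ is always a halfspace. This paper is about learners that may output any hypothesis. Our running times also bound the time needed to evaluate it.

\subsection{Related and Prior Work}

The sample complexity of the problem is $O(1/(\eps^2\gamma^2))$, and proper $1$-agnostic learning is possible in time $\poly(d)\cdot(1/\eps)^{\tilde O(1/\gamma^2)}$~\cite{BS00}. Diakonikolas, Kane and Manurangsi~\cite{DKM19} showed that, for proper learning with any constant ratio $\alpha>1$, the right dependence on the margin is $2^{(1/\gamma)^{2\pm o(1)}}$ under the Exponential Time Hypothesis. They left the fine-grained complexity of improper learning as an open problem. They also asked how small a ratio polynomial time allows.

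For improper learning with $\alpha=1$, Shalev-Shwartz, Shamir and Sridharan~\cite{SSS11} reduced the dependence on the margin to $2^{\tilde O(1/\gamma)}$, but their learner needs $2^{\tilde O(1/\gamma)}$ samples as well. Birnbaum and Shalev-Shwartz~\cite{BSS12} obtained ratio $\alpha$ with time and sample complexity $\poly(d/\eps)\cdot2^{\tilde O(1/(\alpha\gamma))}$. In polynomial time, hinge loss minimization has ratio $O(1/\gamma)$, and the algorithms of~\cite{LS11,BSS12} improve on this by at most a logarithmic factor. To our knowledge these bounds have not been improved since 2012.

Daniely, Linial and Shalev-Shwartz~\cite{DLS14} identified an obstacle. Consider any learner that chooses a kernel as a function of $\gamma$ and then minimizes a convex surrogate loss. They proved that if it uses $N=\exp(o(\gamma^{-2/7}))$ samples, then its ratio is at least
\begin{equation}\label{eq:barrier}
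\Omega\left(\frac{1}{\gamma\cdot\poly(\log N)}\right).
\end{equation}
We call \eqref{eq:barrier} the \emph{kernel barrier}. No algorithm of any kind was known to violate it.

There is strong evidence that improper agnostic learning of halfspaces is hard in general~\cite{KKMS08,Dan16}. Tradeoffs between samples and time are known for halfspaces over sparse vectors~\cite{DLS13} and for margin halfspaces with random classification noise~\cite{DDKWZ23}. For disjunctions, there are agnostic learners that improve on plain regression by guessing information about the target~\cite{ABS10,DKR25}. They use the fact that variables can be dropped from a disjunction without disturbing its negative examples. General halfspaces have no such property.

\subsection{Our Contributions}

Our main result is that the kernel barrier does not bind general algorithms.

\begin{theorem}\label{thm:intro-alpha}
\begin{enumerate}
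\item[(a)] There is an $\alpha$-agnostic learner for $\gamma$-margin halfspaces that runs in time $\poly(d/(\eps\gamma))$ and has
\[
\alpha=\frac1\gamma\cdot2^{-\Omega((\log\log(1/\gamma))^2)}\qquad\text{as }\gamma\to0 .
\]
\item[(b)] For every $\delta>0$ there is a $c>0$ such that, for all $(1/\gamma)^{1-c}\le\alpha\le1/(2\gamma)$, there is an $\alpha$-agnostic learner for $\gamma$-margin halfspaces that runs in time $\poly(d/(\eps\gamma))\cdot2^{O_\delta((1/(\alpha\gamma))^{\delta})}$.
\end{enumerate}
In both cases the sample complexity is independent of $d$.
\end{theorem}

Theorem~\ref{thm:main} is the detailed statement. Part (a) saves more than any power of $\log(1/\gamma)$. Part (b) replaces the exponent $1/(\alpha\gamma)$ of~\cite{BSS12} by an arbitrarily small power of it, in a range that contains ratios polynomially smaller than $1/\gamma$. Each part violates \eqref{eq:barrier}, whatever the degree of the polynomial there. Our weak learner does use a kernel, but it computes that kernel from the unlabeled examples.

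Our second result concerns $\alpha=1$. Two algorithms were known here. One uses polynomially many samples and time $2^{\tilde O(1/\gamma^2)}$, and the other uses $2^{\tilde O(1/\gamma)}$ of both. We show that they are the endpoints of a curve, and that the whole curve is optimal in the statistical query (SQ) model.

\begin{theorem}\label{thm:intro-exact}
Let $16\le k\le1/(100\gamma)$ be an integer and let $\gamma/10\le\eps\le1/(10\sqrt k)$. There is a $1$-agnostic learner for $\gamma$-margin halfspaces that uses $2^{\tilde O(k)}$ samples and runs in time $\poly(d)\cdot2^{\tilde O(1/(k\gamma^2))}$. It can be implemented with statistical queries of tolerance $2^{-\tilde O(k)}$. Conversely, every $1$-agnostic SQ learner with tolerance $e^{-k/4}$ makes $2^{\Omega(1/(k\gamma^2))}$ queries.
\end{theorem}

The upper bound is Theorem~\ref{thm:tradeoff} and the lower bound is Theorem~\ref{thm:sq}. If inverse squared tolerance is read as sample size, as is customary, the theorem says that
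\[
\log(\text{samples})\cdot\log(\text{time})=\tilde\Theta(1/\gamma^2)
\]
until the two resources meet at $2^{\tilde\Theta(1/\gamma)}$. This settles the fine-grained question of~\cite{DKM19} for exact agnostic learning in the SQ model. In this setting, the advantage of improper over proper learning comes entirely from the larger sample.

\begin{remark}
Two natural goals remain out of reach. Theorem~\ref{thm:intro-alpha} does not give ratio $(1/\gamma)^{1-\Omega(1)}$ in polynomial time. The lower bound of Theorem~\ref{thm:intro-exact} needs $\eps=O(1/\sqrt k)$, so it does not determine the complexity for a fixed constant $\alpha>1$.
\end{remark}

\subsection{Our Techniques}

\paragraph{Overview of Algorithms.}
We begin with Theorem~\ref{thm:intro-alpha}. By boosting, it is enough to find a weak hypothesis when the noise rate is $K\gamma$, where $K\approx1/(\alpha\gamma)$. Call an example \emph{heavy} if $|\ip{\bw}{\bx}|>1/(8K)$, where $\bw$ is the target. Noisy examples that are not heavy cannot cancel the signal. So $\ip{\bw}{\bx}G(\bx)$ correlates with the label whenever $G$ is the indicator of a large set that avoids the heavy examples. We want to build, without knowing $\bw$, a feature space that contains such a $G$ with small norm.

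Heavy examples correlate with one another. They can therefore be covered by $q=O(K^2)$ caps centered at sample points. After a whitening step each cap has mass only $\gamma\cdot\poly(K)$. The exact indicator of the complement of $q$ caps has degree $q$, which costs $2^{\tilde O(K^2)}$ and is worse than~\cite{BSS12}. If the $q$ caps were disjoint, one minus the sum of their indicators would do, at polynomial cost. The difficulty lies in the overlaps.

The key point is that the caps are tiny, so we can afford to discard much more than their union. If one of the $q$ caps substantially overlaps fewer than $M$ of the others, local inclusion--exclusion of degree $M$ accounts for it. If it overlaps more, we replace all of those by a single larger set: the union of \emph{all} candidate caps that substantially overlap it. This set can be constructed without knowing $\bw$. Each round divides the number of remaining sets by $M$ and cubes the factor by which they have grown. After $s$ rounds, with $M\approx q^{1/s}$, nothing remains, and the total degree is about $sq^{1/s}$ rather than $q$.

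The pattern of merging high-degree clusters and treating low-degree ones directly is borrowed from sparse covers and spanners~\cite{AP90,EP04}. Using one corrupted example to locate others goes back at least to~\cite{ABS10}, and heavy sample points are guessed in~\cite{DKM19}. Our passage from a certificate on a finite sample to a predictor is in the spirit of~\cite{KL18}.

For the algorithm of Theorem~\ref{thm:intro-exact}, we guess $\bg\sim N(0,\sigma^2\bI)$. At a cost of $e^{1/\sigma^2}$ guesses, we may pretend that $\bg$ is centered at $\bw$. This is the shift argument behind the dual Sudakov inequality (see~\cite{LT91}). Then $\ip{\bw-\bg}{\bx}$ has Gaussian tails whatever the data distribution is. So a smoothed sign function is well approximated by its Taylor expansion around $\ip{\bg}{\bx}$, of degree about $(\sigma/\gamma)^2$. We finish with $L_1$ regression~\cite{KKMS08}.

\paragraph{Overview of Computational Lower Bounds.}
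The hard instance has Gaussian examples in dimension $D$, with labels that oscillate at frequency $\sqrt k$ along a hidden direction. Such periodic instances are well known~\cite{BRST21,DKR23}, and the analysis is the standard correlation argument~\cite{FGRVX17}. What matters here is that the instance has margin $\Theta(1/\sqrt{kD})$, which matches our algorithm for every $k$.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are to base $2$, and $\tilde O$ hides factors polylogarithmic in $1/(\eps\gamma)$. We assume $\eps,\gamma\le1/2$ and count real arithmetic operations. We treat the infimum defining $\opt_\gamma^\D$ as attained, since any slack can be absorbed in $\eps$.

An SQ algorithm with tolerance $\tau$ accesses $\D$ only by submitting functions $\phi:\B_d\times\{\pm1\}\to[-1,1]$. For each one it receives some value within $\tau$ of $\E_\D[\phi]$. We use two standard facts.

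\begin{fact}[\cite{JL84}]\label{fact:jl}
Let $\bA\in\R^{m\times d}$ have i.i.d.\ $N(0,1/m)$ entries, for a suitable $m=O(\log(1/\delta)/\xi^2)$. For any $\bu,\bv\in\B_d$, with probability at least $1-\delta$ we have $\|\bA\bu\|,\|\bA\bv\|\le2$ and $|\ip{\bA\bu}{\bA\bv}-\ip{\bu}{\bv}|\le\xi$.
\end{fact}

\begin{fact}[see \cite{DGJSV10}]\label{fact:sign}
For $\xi,\delta\in(0,1/2)$ there is an efficiently computable polynomial $p$ of degree $O(\log(1/\delta)/\xi)$ such that $|p|\le1$ on $[-1,1]$ and $|p(t)-\sgn(t)|\le\delta$ whenever $\xi\le|t|\le1$.
\end{fact}

\section{Efficient Improper Agnostic Learning of Halfspaces with a Margin}\label{sec:alg}

\subsection{Warm-Up: Trading Samples for Time}

In this subsection we prove the following theorem. It gives the upper bound of Theorem~\ref{thm:intro-exact} when applied with $\max\{k,\lceil\log(40/\eps)\rceil\}$ in place of $k$.

\begin{theorem}\label{thm:tradeoff}
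Let $k$ be an integer with $\log(40/\eps)\le k\le1/\gamma$. There is a $1$-agnostic learner for $\gamma$-margin halfspaces that uses $(\eps\gamma)^{-O(k)}$ samples, or statistical queries of tolerance $(\eps\gamma)^{O(k)}$, and runs in time
\[
\poly(d)\cdot(\eps\gamma)^{-O(k)}\cdot2^{O(\log^2(1/\eps)/(k\gamma^2))}.
\]
\end{theorem}

We first reduce the dimension. Draw $\bA$ as in Fact~\ref{fact:jl} with $\xi=\gamma/2$ and $\delta=\eps/1000$. Replace each $\bx$ by $\bA\bx/2$ if this vector lies in $\B_m$, and by $0$ otherwise. Let $\bw^*$ be optimal for the original distribution. By Markov's inequality, with probability at least $0.99$ the vector $\bw=\bA\bw^*/2$ lies in $\B_m$ and has $(\gamma/8)$-margin error at most $\nu:=\opt^\D_\gamma+\eps/10$ on the new distribution. We condition on this event and work in dimension $m=O(\log(1/\eps)/\gamma^2)$.

Take $p$ from Fact~\ref{fact:sign} with $\xi=\gamma/16$ and $\delta=\eps/10$, and let $\Delta=O(\log(1/\eps)/\gamma)$ be its degree. Set $\psi(t)=p(\sin t)$. This is a trigonometric polynomial of degree $\Delta$ that is bounded by $1$. Bernstein's inequality gives $|\psi^{(j)}|\le\Delta^j$ on all of $\R$, for every $j$. Since $\sin t\ge t/2$ on $[0,1]$, we also have
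\begin{equation}\label{eq:psi}
\E|y-\psi(\ip{\bw}{\bx})|\le2\nu+\eps/10 .
\end{equation}
For a guess $\bg\in\R^m$, define the features and the loss
\[
\Phi_\bg(\bx)=\Big(\Delta^{-j}\,\psi^{(j)}(\ip{\bg}{\bx})\;\bx^{\otimes j}\Big)_{0\le j<k},\qquad
\mathcal L_\bg(\theta)=\E\,\big|\ip{\theta}{\Phi_\bg(\bx)}-y\big| .
\]
The vector $\Phi_\bg(\bx)$ has at most $(m+1)^k$ coordinates, each in $[-1,1]$, and its norm is at most $\sqrt k$. Put $\sigma=\sqrt k/(2e\Delta)$ and $R=k(km)^k$. Call $\bg$ \emph{good} if $\mathcal L_\bg(\theta)\le2\nu+\eps/5$ for some $\theta$ with $\|\theta\|\le R$.

\begin{lemma}\label{lem:guess}
A vector $\bg\sim N(0,\sigma^2\bI)$ is good with probability at least $e^{-1/\sigma^2}/4$.
\end{lemma}
\begin{proof}
Suppose first that $\bg\sim N(\bw,\sigma^2\bI)$, so that $\bu=\bw-\bg\sim N(0,\sigma^2\bI)$. Let $\theta=(\Delta^j\bu^{\otimes j}/j!)_{j<k}$. Then $\ip{\theta}{\Phi_\bg(\bx)}$ is the Taylor polynomial of $\psi$ around $\ip{\bg}{\bx}$, evaluated at $\ip{\bw}{\bx}$. Hence, for each $\bx\in\B_m$,
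\[
\E_\bg\big|\ip{\theta}{\Phi_\bg(\bx)}-\psi(\ip{\bw}{\bx})\big|
\le\frac{\Delta^k\,\E|\ip{\bu}{\bx}|^k}{k!}
\le\frac{(\Delta\sigma\sqrt k)^k}{(k/e)^k}=2^{-k}\le\frac{\eps}{40}.
\]
By Markov's inequality, the average of this error over $\bx$ is at most $\eps/10$ with probability at least $3/4$. Also $\|\bu\|\le2\sigma\sqrt m$ with probability at least $3/4$, and in that case $\Delta\|\bu\|\le km$ and $\|\theta\|\le R$. By \eqref{eq:psi}, $\bg$ is good with probability at least $1/2$.

The likelihood ratio of $N(\bw,\sigma^2\bI)$ to $N(0,\sigma^2\bI)$ has second moment $e^{\|\bw\|^2/\sigma^2}\le e^{1/\sigma^2}$ under the latter. The lemma follows from Cauchy--Schwarz.
\end{proof}

\begin{algorithm}[h]
\caption{$1$-Agnostic Learner of Theorem~\ref{thm:tradeoff} (after dimension reduction)}\label{alg:exact}
\begin{algorithmic}[1]
\State Draw $\lceil20e^{1/\sigma^2}\rceil$ independent guesses $\bg\sim N(0,\sigma^2\bI)$.
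\State For each $\bg$, find $\theta_\bg$ that minimizes $\mathcal L_\bg$ over $\|\theta\|\le R$ to within $\eps/10$.
\State Split $[-1,1]$ into $\lceil10/\eps\rceil$ equal intervals. For each $\bg$ and each midpoint $t$, estimate the error of $\sgn(\ip{\theta_\bg}{\Phi_\bg(\bx)}-t)$ to within $\eps/10$.
\State \Return the hypothesis with the smallest estimate.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
By Lemma~\ref{lem:guess}, with probability at least $0.99$ some guess in Algorithm~\ref{alg:exact} is good. For that guess $\mathcal L_\bg(\theta_\bg)\le2\nu+0.3\eps$. For any real $f$ and any label $y$, a random midpoint $t$ satisfies $\sgn(f-t)\ne y$ with probability at most $|f-y|/2+\eps/10$. So some candidate has error at most $\nu+0.25\eps$, and the output has error at most $\nu+0.45\eps<\opt^\D_\gamma+\eps$.

We implement Step 2 by projected subgradient descent, as in~\cite{FGV17}. Each coordinate of the subgradient $\E[\sgn(\ip{\theta}{\Phi_\bg(\bx)}-y)\Phi_\bg(\bx)]$ is a statistical query. If subgradients are known to Euclidean error $\zeta\le1$, the average of $T$ iterates is within $R(\sqrt k+1)/\sqrt T+2R\zeta$ of optimal. Therefore $T=(\eps\gamma)^{-O(k)}$ iterations and tolerance $\tau=(\eps\gamma)^{O(k)}$ suffice. The running time follows, because $1/\sigma^2=O(\log^2(1/\eps)/(k\gamma^2))$.

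To use samples instead, run the descents for all guesses in parallel. There are then $T+1$ rounds of non-adaptive queries. By Hoeffding's inequality, one fresh sample of size $O(\log(Q)/\tau^2)$ answers all the queries of a round, where $Q$ is the total number of queries. As $\log Q=\poly(1/(\eps\gamma))$, the total sample size is $(\eps\gamma)^{-O(k)}$.
\end{proof}

\subsection{Main Algorithm: $\alpha$-Agnostic Learning Below the Kernel Barrier}

We now prove the detailed form of Theorem~\ref{thm:intro-alpha}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$ and let $s\ge1$ be an integer with $4^s\log K\le c_0\log(1/\gamma)$. Then there is a $\frac{1}{K\gamma}$-agnostic learner for $\gamma$-margin halfspaces that uses
\[
N=\poly(1/(\eps\gamma))\cdot2^{O(4^sK^{2/s}\log K)}
\]
samples and runs in time $\poly(d,N)$.
\end{theorem}

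\begin{proof}[Proof of Theorem~\ref{thm:intro-alpha} from Theorem~\ref{thm:main}]
For (a), take $s=\lfloor\frac15\log\log(1/\gamma)\rfloor$ and $K=2^{s^2}$. Then $4^sK^{2/s}\log K=16^ss^2=o(\log(1/\gamma))$. So for small $\gamma$ the hypothesis of Theorem~\ref{thm:main} holds and $N$ is polynomial. For (b), take $s=\lceil4/\delta\rceil$, $c=c_0/4^s$ and $K=1/(\alpha\gamma)$.
\end{proof}

We will obtain ratio $2/(K\gamma)$ for integer $K$. Replacing $K$ by $\lceil2K\rceil$ then gives the theorem. For the rest of this section, fix
\begin{equation}\label{eq:params}
\eta=K\gamma,\quad q=512K^2,\quad M=\lfloor q^{1/s}\rfloor+1,\quad
\delta=\frac{\gamma}{16q^{s+2}},\quad \Lambda=q^{s+5},\quad L=\Lambda^{3^s}.
\end{equation}
We have $\log L=O(s3^s\log K)$. If $c_0$ is small enough, the hypothesis of the theorem therefore gives
\begin{equation}\label{eq:slack}
\eta\le\gamma L\le1/8 .
\end{equation}

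The heart of the proof is a statement about a finite list of points. We write $\mu$ for the uniform measure on $[n]$ and $\E_i$ for the average over $i\in[n]$.

\begin{proposition}\label{prop:kernel}
Given unlabeled points $\bx_1,\dots,\bx_n\in\B_d$, Algorithm~\ref{alg:kernel} runs in time $\poly(n,d,1/\gamma,sM)$ and outputs a random positive semidefinite matrix $\bP\in[-1,1]^{n\times n}$. Let $\by\in\{\pm1\}^n$ and $\bw\in\B_d$ satisfy $y_i\ip{\bw}{\bx_i}>\gamma$ for all but at most $\eta n$ indices. Then, with probability at least $9/10$,
\[
\frac{\by^T\bP\by}{n^2}\ge\frac{\gamma^2}{32\,L^{2sM}} .
\]
\end{proposition}

It is essential that the right-hand side does not depend on $n$.

\begin{algorithm}[h]
\caption{The Data-Dependent Kernel of Proposition~\ref{prop:kernel}}\label{alg:kernel}
\begin{algorithmic}[1]
\State Let $\bS=\E_i[\bx_i\bx_i^T]$ and $\bz_i=(\bI+\bS/\eta)^{-1/2}\bx_i$.
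\State Let $r=\lceil160q/\gamma\rceil$. Draw $j_1,\dots,j_r$ independently and uniformly from $[n]$.
\State For $u\in[r]$, define the cap $C_u=\{i\in[n]:|\ip{\bz_{j_u}}{\bz_i}|\ge1/q\}$.
\State Let $X$ be the set of indices that lie in $C_u$ for more than $\Lambda$ values of $u$. Let $C^0_u=C_u\setminus X$.
\For{$\ell=0,\dots,s-1$}
\State For $u\in[r]$, let $\Gamma_\ell(u)=\{u\}\cup\{v\in[r]:\mu(C^\ell_u\cap C^\ell_v)>\delta\}$.
\State For $u\in[r]$, let $C^{\ell+1}_u=\bigcup_{v\in\Gamma_\ell(u)}C^\ell_v$.
\EndFor
\State For $i\notin X$, let $\chi(i)\in\{0,1\}^{1+sr}$ consist of a constant coordinate $1$ and the indicators $\chi^\ell_u(i)=\mathbf 1[i\in C^\ell_u]$ for $0\le\ell<s$ and $u\in[r]$. For $i\in X$, let $\chi(i)=0$.
\State \Return the matrix $\bP_{ij}=\frac12\ip{\bx_i}{\bx_j}\big(1+(\ip{\chi(i)}{\chi(j)}/L)^{sM}\big)$.
\end{algorithmic}
\end{algorithm}

The analysis has three steps. The first shows that the sets built by the algorithm stay small.

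\begin{lemma}\label{lem:sizes}
For every outcome of the random choices, $\mu(X)\le1/8$. For $0\le\ell<s$, every set $C^\ell_u$ has measure at most $\Lambda^{3^\ell}\delta$, and every index lies in $C_u^\ell$ for at most $\Lambda^{3^\ell}$ values of $u$. In particular $\|\chi(i)\|^2\le L$ for all $i$.
\end{lemma}
\begin{proof}
We have $\|\bz_i\|\le1$ and $\E_i[\bz_i\bz_i^T]=\bS(\bI+\bS/\eta)^{-1}\preceq\eta\bI$. By Markov's inequality,
\[
\mu(C_u)\le\eta q^2\le\gamma q^3/16=\Lambda\delta .
\]
An average index therefore lies in at most $r\eta q^2\le161Kq^3\le\Lambda/8$ caps, so $\mu(X)\le1/8$. The claims for $\ell=0$ follow from the definition of $C_u^0$.

Suppose the claims hold at level $\ell$, and write $\lambda=\Lambda^{3^\ell}$. For each $u$,
\[
\sum_{v\ne u}\mu(C^\ell_u\cap C^\ell_v)\le(\lambda-1)\,\mu(C^\ell_u)\le(\lambda-1)\lambda\delta .
\]
Hence $|\Gamma_\ell(u)|\le\lambda^2$, and so $\mu(C^{\ell+1}_u)\le\lambda^3\delta$. The relation $v\in\Gamma_\ell(u)$ is symmetric. Thus $i\in C^{\ell+1}_u$ exactly when $u\in\Gamma_\ell(v)$ for some $v$ with $i\in C^\ell_v$. There are at most $\lambda\cdot\lambda^2$ such $u$, which completes the induction. Finally, $\|\chi(i)\|^2\le1+\sum_{\ell<s}\Lambda^{3^\ell}\le2\Lambda^{3^{s-1}}\le L$.
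\end{proof}

The second step shows that a few caps cover almost all of the heavy examples.

\begin{lemma}\label{lem:cover}
Fix $\bw\in\B_d$, let $a_i=\ip{\bw}{\bx_i}$, and suppose that $\E_i|a_i|\le3\eta$. Let $H=\{i:|a_i|>1/(8K)\}$. With probability at least $9/10$ there is a set $B\subseteq[r]$ with $|B|\le q$ and
\[
\mu\Big(H\setminus\bigcup_{u\in B}C_u\Big)\le\gamma/16 .
\]
\end{lemma}
\begin{proof}
Let $\bv=(\bI+\bS/\eta)^{1/2}\bw$. Then $\ip{\bv}{\bz_i}=a_i$. Since $|a_i|\le1$, we have $\|\bv\|^2=\|\bw\|^2+\E_i[a_i^2]/\eta\le4$.

Start with $B=\emptyset$ and go through $u=1,\dots,r$. Add $u$ to $B$ if $j_u$ lies in $H$ and in none of the caps already indexed by $B$. The chosen centers have pairwise inner products less than $1/q$ in absolute value. Let $t=|B|$. Using $1/(8K)^2=8/q$, we get
\[
\frac{8t^2}{q}\le\Big\langle\bv,\sum_{u\in B}\sgn(a_{j_u})\bz_{j_u}\Big\rangle^2\le4\Big(t+\frac{t^2}{q}\Big),
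\]
so $t\le q$ always.

Let $h_u$ be the measure of the part of $H$ that is still uncovered after step $u$. Given the past, step $u$ enlarges $B$ with probability $h_{u-1}$. The sequence $h_u$ is non-increasing, so $r\,\E[h_r]\le\E|B|\le q$. Thus $\E[h_r]\le\gamma/160$, and Markov's inequality finishes the proof.
\end{proof}

The third step is the main one. It shows that \emph{every} union of $q$ caps is contained in a small set whose complement is, up to a tiny error, described by a polynomial of degree about $sq^{1/s}$.

\begin{lemma}\label{lem:merge}
For every $B\subseteq[r]$ with $|B|\le q$, there are a set $W\subseteq[n]$ and a tensor $\bc$ with the following properties.
\begin{enumerate}
\item[(i)] $W\supseteq\bigcup_{u\in B}C^0_u$ and $\mu(W)\le1/8$.
\item[(ii)] $\|\bc\|\le L^{sM/2}$.
\item[(iii)] The function $G(i)=\ip{\bc}{\chi(i)^{\otimes sM}}$ satisfies $\E_i\big|G(i)-\mathbf 1[i\notin W\cup X]\big|\le\gamma/16$.
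\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The set.} Let $B_0=B$. For $\ell=0,\dots,s-1$, define $R_\ell$ and $B_{\ell+1}$ as follows. Start with $R_\ell=B_\ell$ and $B_{\ell+1}=\emptyset$. While some $u\in R_\ell$ has $|\Gamma_\ell(u)\cap R_\ell|\ge M$, add $u$ to $B_{\ell+1}$ and delete $\Gamma_\ell(u)$ from $R_\ell$. When this stops,
\begin{equation}\label{eq:lowdeg}
|\Gamma_\ell(u)\cap R_\ell|<M\qquad\text{for all }u\in R_\ell .
\end{equation}
Each addition to $B_{\ell+1}$ deletes at least $M$ elements, so $|R_\ell|+M|B_{\ell+1}|\le|B_\ell|$. It follows that $\sum_\ell|R_\ell|\le q$. Since $M^s>q$, it also follows that $B_s=\emptyset$. Define
\[
W=\bigcup_{\ell<s}\ \bigcup_{u\in R_\ell}C^\ell_u .
\]
If $v$ is deleted at level $\ell$ on account of $u$, then $C^\ell_v\subseteq C^{\ell+1}_u$ and $u\in B_{\ell+1}$. By downward induction on $\ell$, the set $W$ contains $C^\ell_v$ for every $v\in B_\ell$. By Lemma~\ref{lem:sizes} and \eqref{eq:slack}, $\mu(W)\le qL\delta\le\gamma L\le1/8$. This proves (i).

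\emph{The polynomial.} Consider the following polynomials in the coordinates of $\chi$:
\[
F_\ell=\sum_{u\in R_\ell}\chi^\ell_u\prod_{\substack{v\in\Gamma_\ell(u)\cap R_\ell\\ v<u}}(1-\chi^\ell_v),
\qquad
G=\prod_{\ell<s}(1-F_\ell).
\]
By \eqref{eq:lowdeg}, each $1-F_\ell$ has degree at most $M$, and the absolute values of its coefficients sum to at most $q2^M$. So $G$ has degree at most $sM$, and the corresponding sum for $G$ is at most $(q2^M)^s\le(2q)^{sM}\le L^{sM/2}$. Pad every monomial to degree exactly $sM$ using the constant coordinate, and let $\bc$ be the resulting coefficient tensor. This proves (ii). The padding leaves $G(i)$ unchanged for $i\notin X$, and makes $G(i)=0$ for $i\in X$.

\emph{The error.} Fix $i\notin X$ and let $T_\ell=\{u\in R_\ell:i\in C^\ell_u\}$. Call distinct $u,v$ \emph{adjacent at level $\ell$} if $v\in\Gamma_\ell(u)$. Then $F_\ell(i)$ counts the elements of $T_\ell$ that are adjacent to no smaller element of $T_\ell$. In particular $0\le F_\ell(i)\le q$, and so $|G(i)|\le q^s$.

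If $i\notin W$, then every $T_\ell$ is empty and $G(i)=1$. If $i\in W$, then some $T_\ell$ is nonempty. When its elements are pairwise adjacent, only the smallest one is counted, so $F_\ell(i)=1$ and $G(i)=0$. Thus $G(i)$ can differ from $\mathbf 1[i\notin W\cup X]$ only if $i\in C^\ell_u\cap C^\ell_v$ for some $\ell$ and some non-adjacent pair $u\ne v$ in $R_\ell$. There are at most $q^2$ such pairs over all levels, and each intersection has measure at most $\delta$. On these intersections the indicator is $0$. Hence the error in (iii) is at most $q^s\cdot q^2\delta=\gamma/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
The running time is clear. Let $\Psi_i=\bx_i\otimes(\chi(i)/\sqrt L)^{\otimes sM}$. By Lemma~\ref{lem:sizes}, $\|\Psi_i\|\le1$. We have $\bP_{ij}=\frac12(\ip{\bx_i}{\bx_j}+\ip{\Psi_i}{\Psi_j})$. So $\bP$ is positive semidefinite, its entries lie in $[-1,1]$, and
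\begin{equation}\label{eq:quad}
\frac{\by^T\bP\by}{n^2}=\frac12\big\|\E_i[y_i\bx_i]\big\|^2+\frac12\big\|\E_i[y_i\Psi_i]\big\|^2 .
\end{equation}

Let $a_i=\ip{\bw}{\bx_i}$, and call $i$ \emph{noisy} if $y_ia_i\le\gamma$. Suppose first that $\E_i|a_i|>3\eta$. Then $\E_i[y_ia_i]\ge\E_i|a_i|-2\eta\ge\gamma$, and the first term of \eqref{eq:quad} is at least $\gamma^2/2$.

Otherwise Lemma~\ref{lem:cover} applies, and with probability at least $9/10$ it provides a set $B$. Apply Lemma~\ref{lem:merge} to $B$, and let $S=[n]\setminus(W\cup X)$. The set $S$ misses every cap $C_u$ with $u\in B$, so $\mu(S\cap H)\le\gamma/16$. Each of $W$, $X$ and the set of noisy indices has measure at most $1/8$. So the indices of $S$ that are not noisy have measure at least $5/8$. We split $S$ into these indices, the noisy indices outside $H$, and the noisy indices in $H$. This gives
\[
\E_i\big[y_ia_i\mathbf 1[i\in S]\big]\ge\frac{5\gamma}{8}-\frac{\eta}{8K}-\frac{\gamma}{16}=\frac{7\gamma}{16}.
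\]
By Lemma~\ref{lem:merge}(iii) and $|a_i|\le1$, we get $\E_i[y_ia_iG(i)]\ge\gamma/4$. On the other hand, $a_iG(i)=L^{sM/2}\ip{\bw\otimes\bc}{\Psi_i}$ and $\|\bw\otimes\bc\|\le L^{sM/2}$. Therefore $\|\E_i[y_i\Psi_i]\|\ge\gamma L^{-sM}/4$, and the second term of \eqref{eq:quad} is at least $\gamma^2L^{-2sM}/32$.
\end{proof}

The kernel depends on the sample, so we still have to show that it generalizes. We do this by treating the test point as one more unlabeled example. Let
\[
\beta=\gamma^2L^{-2sM}/320 .
\]

\begin{lemma}\label{lem:weak}
Let $\D'$ be a distribution with $\err^{\D'}_\gamma(\bw)\le\eta/2$ for some $\bw\in\B_d$. Using $\poly(1/\beta,\log(1/\tau))$ samples and time $\poly(d,1/\beta,\log(1/\tau))$, one can find, with probability at least $1-\tau$, a function $h:\B_d\to[-1,1]$ with $\E_{\D'}[y\,h(\bx)]\ge\beta$. It can be evaluated in time $\poly(d,1/\beta)$.
\end{lemma}
\begin{proof}
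Let $n=\lceil1/\beta\rceil+1$. Draw examples $(\bx_i,y_i)$ for $i<n$, and draw the indices $j_1,\dots,j_r\in[n]$ used by Algorithm~\ref{alg:kernel}. Given a point $\bx$, run that algorithm with these indices on $\bx_1,\dots,\bx_{n-1}$ and $\bx_n=\bx$, and set
\[
h(\bx)=\frac1{n-1}\sum_{i<n}y_i\bP_{in}\in[-1,1].
\]
Let $(\bx_n,y_n)$ be a fresh example. The $n$ examples are exchangeable, and the distribution of $\bP$ is equivariant under permutations of the input. So $\E[y_iy_j\bP_{ij}]$ is the same for all $i\ne j$, and
\[
\E[y_nh(\bx_n)]=\frac{\E[\by^T\bP\by-\mathrm{tr}\,\bP]}{n(n-1)}\ge\frac{\E[\by^T\bP\by]}{n^2}-\frac1{n-1}.
\]
By Markov's inequality, with probability at least $1/2$ at most $\eta n$ of the examples are margin errors of $\bw$. Also $\by^T\bP\by\ge0$ always. Proposition~\ref{prop:kernel} therefore gives $\E[\by^T\bP\by]/n^2\ge\frac12\cdot\frac9{10}\cdot10\beta\ge4\beta$.

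Thus the correlation $\E_{\D'}[y\,h(\bx)]$ has expectation at least $3\beta$ over the choice of $h$. It never exceeds $1$, so it is at least $2\beta$ with probability at least $\beta$. Generate $O(\log(1/\tau)/\beta)$ independent candidates, estimate their correlations to within $\beta/2$ on a fresh sample, and return the best.
\end{proof}

It remains to boost. We use the standard argument with bounded weights~\cite{DW00,Ser03}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=\beta\eps/2$, $T=\lceil2/\kappa^2\rceil+1$ and $f_0=0$. In round $t=0,\dots,T-1$, define
\[
\omega_t(\bx,y)=\min\{1,e^{-yf_t(\bx)}\},\qquad Z_t=\E_\D[\omega_t],
\]
and let $\D_t$ have density $\omega_t/Z_t$ with respect to $\D$. Run Lemma~\ref{lem:weak} on $\D_t$ with $\tau=1/(100T)$ to get $h_t$, and set $f_{t+1}=f_t+\kappa h_t$. Samples from $\D_t$ are produced by rejection. We allow enough trials to succeed with probability $1-\tau$ when $Z_t\ge\eps/2$, and set $h_t=0$ if the trials run out. At the end, we estimate the error of each $\sgn(f_t)$ to within $\eps/4$ and return the best.

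Call round $t$ \emph{active} if $Z_t\ge\max\{\eps/2,\ (2/\eta)\opt^\D_\gamma\}$. In an active round, the optimal vector for $\D$ has margin error at most $\opt^\D_\gamma/Z_t\le\eta/2$ under $\D_t$. So with probability at least $0.98$, every active round has $\E_\D[\omega_t\,y\,h_t(\bx)]\ge\beta Z_t\ge\kappa$.

Let $\varphi(z)=1-z$ for $z\le0$ and $\varphi(z)=e^{-z}$ for $z>0$. Its derivative $-\min\{1,e^{-z}\}$ is $1$-Lipschitz. Hence, in an active round,
\[
\E[\varphi(yf_{t+1}(\bx))]\le\E[\varphi(yf_t(\bx))]-\kappa\,\E[\omega_t\,y\,h_t(\bx)]+\kappa^2/2\le\E[\varphi(yf_t(\bx))]-\kappa^2/2 .
\]
This potential starts at $1$ and is nonnegative, so some round $t<T$ is not active. Since $\omega_t=1$ wherever $\sgn(f_t)$ errs, the error of $\sgn(f_t)$ is at most $Z_t<(2/\eta)\opt^\D_\gamma+\eps/2$. The output therefore has error at most $\frac{2}{K\gamma}\opt^\D_\gamma+\eps$.

The learner uses $\poly(1/(\eps\beta))$ samples and time $\poly(d/(\eps\beta))$. Finally, $M=O(K^{2/s})$ and $s^23^s=O(4^s)$, so
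\[
\log(1/\beta)=O\big(\log(1/\gamma)+sM\log L\big)=O\big(\log(1/\gamma)+4^sK^{2/s}\log K\big).\qedhere
\]
\end{proof}

\section{Computational Hardness Results}\label{sec:lb}

We now show that the tradeoff of Theorem~\ref{thm:tradeoff} is optimal among SQ algorithms. The bound is unconditional and places no restriction on the hypothesis.

\begin{theorem}\label{thm:sq}
Let $16\le k\le1/(100\gamma)$ be an integer, let $D=\lfloor1/(400k\gamma^2)\rfloor$, and let $\eps\le1/(10\sqrt k)$. Every $1$-agnostic SQ learner for $\gamma$-margin halfspaces on $\B_D$ with tolerance $\tau=e^{-k/4}$ makes $\Omega(e^{D/40})$ queries.
\end{theorem}

\subsection{The Hard Instance and Proof of Theorem~\ref{thm:sq}}

Note that $D\ge20k$. For a unit vector $\bv\in\R^D$, let $f_\bv(\bz)=\sin(\sqrt k\,\ip{\bv}{\bz})$. Define $\D_\bv$ as follows. Draw $\bz\sim N(0,\bI)$, draw $y\in\{\pm1\}$ with $\E[y\mid\bz]=f_\bv(\bz)$, and output $(\bx,y)$ with $\bx=\bz/\max\{\|\bz\|,2\sqrt D\}$. Let $\D_0$ have the same marginal on $\bx$ and an independent uniform label.

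\begin{claim}\label{clm:opt}
$\opt_\gamma^{\D_\bv}\le1/2-0.3/\sqrt k$.
\end{claim}
\begin{proof}
The function $I(\omega)=\int_0^\infty e^{-t^2/2}\sin(\omega t)\,dt$ satisfies $I(0)=0$ and $I'=1-\omega I$. Thus
\[
I(\omega)=e^{-\omega^2/2}\int_0^\omega e^{u^2/2}\,du\ \ge\ e^{-\omega^2/2}\int_0^\omega\frac u\omega e^{u^2/2}\,du=\frac{1-e^{-\omega^2/2}}{\omega}.
\]
Let $t=\ip{\bv}{\bz}$. Then $\E[y\,\sgn(t)]=\sqrt{2/\pi}\,I(\sqrt k)\ge0.78/\sqrt k$. The vector $\bv$ makes a margin error only if $y\ne\sgn(t)$, or $|t|\le2\gamma\sqrt D$, or $\|\bz\|>2\sqrt D$. The first event has probability at most $1/2-0.39/\sqrt k$. The second has probability at most $0.08/\sqrt k$, because $2\gamma\sqrt D\le0.1/\sqrt k$. By Chebyshev's inequality, the third has probability at most $2/(9D)\le0.01/\sqrt k$.
\end{proof}

By Hoeffding's inequality for random sign vectors, there is a set $\mathcal V$ of $\lfloor e^{D/20}\rfloor$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$.

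\begin{claim}\label{clm:query}
For every query $\phi$, at most $2/\tau^2$ vectors $\bv\in\mathcal V$ satisfy $|\E_{\D_\bv}[\phi]-\E_{\D_0}[\phi]|>\tau$.
\end{claim}
\begin{proof}
For distinct $\bv,\bv'\in\mathcal V$ with inner product $\rho$,
\[
|\E[f_\bv f_{\bv'}]|=\tfrac12\big|e^{-k(1-\rho)}-e^{-k(1+\rho)}\big|\le\tfrac12e^{-k/2}=\tau^2/2 .
\]
Write $\phi(\bx,y)=\phi_0(\bz)+y\phi_1(\bz)$ with $|\phi_1|\le1$. Then $\E_{\D_\bv}[\phi]-\E_{\D_0}[\phi]=\E[\phi_1f_\bv]$. Let $S$ be the set of $\bv$ for which this exceeds $\tau$ in absolute value, and let $s_\bv$ be its sign. By Cauchy--Schwarz,
\[
\tau^2|S|^2\le\E\Big[\Big(\sum_{\bv\in S}s_\bv f_\bv\Big)^2\Big]\le|S|+\tau^2|S|^2/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Choose $\bv\in\mathcal V$ uniformly, and let the oracle for $\D_\bv$ return $\E_{\D_0}[\phi]$ whenever that is a legal answer. Suppose the learner makes at most $Q$ queries. Fix its random bits and run it with the answers $\E_{\D_0}[\phi]$. This determines at most $Q$ queries and a hypothesis $h$. Treat $y\,h(\bx)$ as one more query.

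By Claim~\ref{clm:query}, for all but $2(Q+1)/\tau^2$ vectors $\bv$, all of these answers are legal. For such a $\bv$ the learner outputs $h$, and $\E_{\D_\bv}[y\,h(\bx)]\le\tau<0.4/\sqrt k$. The error of $h$ then exceeds $1/2-0.2/\sqrt k$, which by Claim~\ref{clm:opt} is at least $\opt_\gamma^{\D_\bv}+\eps$. Success probability $9/10$ therefore requires $Q+1\ge0.45\,\tau^2|\mathcal V|$. Since $\tau^2=e^{-k/2}\ge e^{-D/40}$, the theorem follows.
\end{proof}

\subsection{Reduction from Sparse Parities}

The reduction from noisy parity in~\cite{KKMS08} gives evidence for the same curve outside the SQ model. Let $k\le D$ be odd and let $\mathbf s\in\{\pm1\}^D$ be secret. A \emph{noisy $k$-XOR example} consists of a uniformly random $\bz\in\{0,\pm1\}^D$ with exactly $k$ nonzero entries, and the label $\prod_{i:z_i\ne0}z_is_i$, flipped with probability $1/10$.

\begin{proposition}
Suppose there is a $1$-agnostic learner for $\gamma=1/(2\sqrt{kD})$ and $\eps=1/(10\sqrt k)$ that uses $N$ samples and time $T$. Then noisy $k$-XOR examples can be distinguished from uniformly labeled ones, with constant advantage, using $N+O(k)$ examples and time $\poly(T,D)$.
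\end{proposition}
\begin{proof}
Let $\bx=\bz/\sqrt k$ and $\bw=\pm\mathbf s/\sqrt D$. As $k$ is odd, $|\ip{\bw}{\bx}|\ge1/\sqrt{kD}>\gamma$. The majority and the parity of $k$ uniform bits have correlation $\binom{k-1}{(k-1)/2}2^{1-k}\ge1/\sqrt{2k}$ in absolute value. So one choice of sign for $\bw$ has margin error at most $1/2-0.28/\sqrt k$, and the learner achieves error at most $1/2-0.18/\sqrt k$. Under uniform labels every hypothesis has error $1/2$. The two cases are told apart by $O(k)$ fresh examples.
\end{proof}

We know of no algorithm that solves this distinguishing problem from $2^{O(k)}$ examples in time $2^{D^{1-\Omega(1)}}$. Here $D=\Theta(1/(k\gamma^2))$, as in Theorem~\ref{thm:sq}.

\section{Conclusions and Open Problems}

For improper agnostic learning of $\gamma$-margin halfspaces, the exponent $1/(\alpha\gamma)$ behaves very differently at the two ends of its range. At $\alpha=1$ it is optimal for SQ algorithms, and it is one endpoint of a tight tradeoff between samples and time. For $\alpha=(1/\gamma)^{1-o(1)}$ it can be replaced by an arbitrarily small power of itself, and the kernel barrier fails.

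The main open problem is whether ratio $(1/\gamma)^{1-\Omega(1)}$ is achievable in polynomial or quasi-polynomial time. Our method is limited by the cubing in Lemma~\ref{lem:sizes}, which permits only $O(\log\log(1/\gamma))$ rounds of merging. Lemma~\ref{lem:merge} is a statement about set systems alone, and a more economical version of it would directly improve the ratio. A second problem is whether time $2^{(1/\gamma)^{1-\Omega(1)}}$ is possible for some constant $\alpha>1$.

\end{document}
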